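# Tight Iteration Bounds for Exact Inverse Optimization of MILPs with a Random True Weight, for All Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven inverse optimization problem (DDIOP) asks for objective weights under which observed decisions are optimal. Kitaoka (2024) proved that projected subgradient descent (PSGD) solves the DDIOP of a mixed integer linear program (MILP) exactly, for almost every true weight in the simplex $\Delta^{d-1}$. The iteration bound is $O(\varepsilon^{-2})$, where $\varepsilon$ is the normalized margin. We determine how far this bound can be improved by choosing the learning rate freely and by discarding a fraction $\delta\le0.99$ of the true weights. For large $d$, typical initial points and $\varepsilon\le c/d$, the answer is
$$\Theta\left(\min\left\{\frac1{\varepsilon^2},\ \frac{d^{3/2}}{\delta\varepsilon}\right\}\right).$$
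The lower bound uses one observation and holds simultaneously for all nonnegative step-size sequences, including those chosen with knowledge of the true weight. The results also separate the two standard learning rates. With step length $\beta t^{-1/2}$, PSGD needs only $O(d^2/(\delta\varepsilon))$ iterations. With step size $\beta t^{-1/2}$, it can need order $\varepsilon^{-2}$ iterations for 99% of the true weights in a fixed dimension.

## 1. Introduction

Inverse optimization infers what a decision maker optimizes from the decisions made. We consider forward problems of the form
$$x^*(\theta,s)\in\operatorname*{arg\,max}_{x\in X(s)}\theta^\top f(x,s),\qquad a^*(\theta,s)=f(x^*(\theta,s),s),$$
with a state $s$, known features $f$, and a weight $\theta$ in the probability simplex $\Delta=\Delta^{d-1}$. The data are $a^{(n)}=a^*(\theta^*,s^{(n)})$ for $n=1,\dots,N$, where $\theta^*$ is unknown. Solving the DDIOP means finding a zero of the suboptimality loss (Mohajerin Esfahani et al., 2018),
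$$\ell_{\rm sub}(\theta)=\frac1N\sum_{n=1}^N\theta^\top\bigl(a^*(\theta,s^{(n)})-a^{(n)}\bigr).$$
A stronger goal is a zero of the prediction loss $\ell_{\rm plf}(\theta)=\frac1N\sum_n\|a^*(\theta,s^{(n)})-a^{(n)}\|^2$.

Kitaoka (2024) showed that PSGD reaches both goals in $O(L^2/\gamma^2)$ iterations for almost every $\theta^*$. Here $\gamma$ is a margin and $L$ is the scale of the features. The same order is obtained for square root step sizes (SRSS) and for square root step lengths (SRSL). In the experiments of that paper, $\theta^*$ is drawn uniformly from the simplex, and SRSL terminates quickly.

This suggests two ways to improve the bound. One could look for a better learning rate. One could also replace "almost every weight" by "most weights", in the hope that slow convergence is confined to rare $\theta^*$. The classical lower bound for nonsmooth optimization excludes neither possibility, since it needs a dimension as large as the iteration count and an adversarial minimizer. This paper determines what the two together can achieve.

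### Contributions

Write $\varepsilon$ for the normalized margin $\gamma/L$.

- We construct forward problems on which every learning rate needs $\Omega(\min\{\varepsilon^{-2},d^{3/2}/(\delta\varepsilon)\})$ iterations for a fraction $\delta$ of the true weights. With $d$ in place of $d^{3/2}$ and $\delta$ small, the bound holds from every initial point and for every $d\ge4$ (Theorem 4.1).
- We prove an upper bound for every forward problem and every sample size. From typical initial points it matches the lower bound in $d$, $\delta$ and $\varepsilon$ (Theorem 4.2 and Corollary 4.3).
- In fixed dimension, untuned SRSL attains the optimal dependence on $\delta$ and $\varepsilon$. For SRSS, the exponent two cannot be improved even for most weights (Corollary 4.4).

Section 2 discusses earlier work and §3 fixes the setting. The results are stated in §4 and compared in §5. Section 6 explains the ideas, §§7–9 contain the proofs, and §10 lists what remains open.

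## 2. Related Work

**Iteration bounds for inverse optimization.** Bärmann et al. (2018) analyzed online gradient methods for the suboptimality loss, and Kitaoka (2024) proved finite termination. Kitaoka (2026a) bounds $\gamma$ from below for integer programs and shows that it can be exponentially small. This makes the upper bound large, but does not show that PSGD is slow. Kitaoka (2026b) gives a mistake bound $O(d\varepsilon^{-1}\log\varepsilon^{-1})$ for the online Newton step, a second-order method. Lower bounds are known for regret (Oki and Sakaue, 2026; Sakaue, 2026) and for generalization (Fatemi et al., 2026). They measure the information in the observations, whereas we count iterations on a fixed data set.

**Lower bounds for subgradient methods.** The $T^{-1/2}$ lower bound for $T$ first-order steps (Nemirovski and Yudin, 1983; see also Zoll and Grimmer, 2026) uses dimension of order $T$. In fixed dimension, cutting-plane methods converge linearly, so a polynomial lower bound must restrict the method. Beretta et al. (2026) determine the last-iterate error of constant step sizes in every dimension. Zigzagging examples for particular line searches go back to Wolfe (1975); see also Asl and Overton (2020). Our example also zigzags. It is fixed before the step sizes are chosen, defeats all of them, and does so for a prescribed fraction of the true weights. We know of no earlier bound of this kind.

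**Random linear objectives.** Almost every linear functional has a maximizer with quadratic growth over a compact convex set (Bolte et al., 2009, Proposition 8). Our upper bound uses a quantitative form of this fact, Lemma 9.1. Its proof adapts the sliding-paraboloid argument (see Savin, 2007) and resembles Ta-Shma's (2015) proof of the isolation lemma. Related estimates are the rolling-ball lemma of Schütt and Werner (1990) and the shifted-cone bounds of Friedlander et al. (2025). It is also known that normalized subgradient steps benefit from quadratic upper growth (Grimmer, 2019). The termination argument is that of the perceptron (Novikoff, 1962).

**Positioning of this paper.** The main new ingredient is the lower-bound construction of §7. The upper bound combines the tools above and shows that this construction is optimal.

## 3. Problem Setup and Algorithms

We use the setting of Kitaoka (2024), with weight space $\Delta$. Norms without a subscript are Euclidean.

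**Assumption 3.1.** Each $X(s^{(n)})$ is a finite union of polytopes and $f$ is piecewise linear. These objects form an *instance*. The instance is fixed first, and $\theta^*$ is then drawn uniformly from $\Delta$.

All probabilities refer to $\theta^*$. Almost surely, every optimal feature vector $a^{(n)}$ is unique (Kitaoka, 2024, Lemma 3.3), and we consider only such $\theta^*$.

Let $Y^{(n)}$ be the vertex set of $\operatorname{Conv}f(X(s^{(n)}),s^{(n)})$. Put
$$Z=\frac1N\bigl(Y^{(1)}+\dots+Y^{(N)}\bigr),\qquad \hat a=\frac1N\sum_n a^{(n)},\qquad L=\operatorname{diam}Z,$$
and assume $L>0$. The margin is
$$\gamma=\max_{\theta\in\Delta}\ \min_{a\in Z\setminus\{\hat a\}}\theta^\top(\hat a-a).\tag{3.1}$$
It depends on $\theta^*$ through $\hat a$. By uniqueness, only the observed tuple of features has average $\hat a$. Hence $\gamma$ is the constant $\gamma(\ell_{\rm sub})$ of Kitaoka (2024). The Lipschitz constant used there lies in $[L/2,L]$.

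The vector $g(\theta)=\frac1N\sum_n a^*(\theta,s^{(n)})-\hat a$ is a subgradient of $\ell_{\rm sub}$. It satisfies $\theta^\top g(\theta)=\ell_{\rm sub}(\theta)\ge0$. By uniqueness again, $g(\theta)=0$ if and only if $\ell_{\rm plf}(\theta)=0$.

**Definition 3.2.** A *run* of PSGD from $\theta^1\in\Delta$ is a sequence
$$\theta^{t+1}=\operatorname{Proj}_\Delta\bigl(\theta^t-\alpha_t\,g(\theta^t)\bigr),$$
with arbitrary $\alpha_t\ge0$ and arbitrary tie-breaking in the forward problem. Let $T_{\rm sub}\le T_{\rm plf}$ be the first times at which the respective losses vanish. Let $T_{\min}$ be the minimum of $T_{\rm sub}$ over all runs from $\theta^1$.

A run has *step lengths* $\beta_t$ if $\alpha_t=\beta_t/\|g(\theta^t)\|$ whenever $g(\theta^t)\ne0$. SRSS means $\alpha_t=\beta t^{-1/2}$, and SRSL means $\beta_t=\beta t^{-1/2}$. A lower bound on $T_{\min}$ also covers Polyak steps, line searches and randomized learning rates.

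**Definition 3.3.** The *best achievable iteration bound* $\mathcal T(\theta^1,\delta,\varepsilon)$ is the supremum of the numbers $T$ for which some instance satisfies
$$\mathbb P\bigl[\gamma\ge\varepsilon L\ \text{ and }\ T_{\min}\ge T\bigr]\ge\delta .$$

## 4. Main Results

### 4.1. A lower bound for all learning rates

**Theorem 4.1.** There are absolute constants $c>0$ and $d_0$ with the following property. Suppose that one of these two cases holds.

- **(A)** $d\ge4$, $\theta^1\in\Delta$ is arbitrary, $0<\delta\le c$, and $K=d$.
- **(B)** $d\ge d_0$, at least $d/10$ coordinates of $\theta^1$ are at most $1/(8d)$, $0<\delta\le0.99$, and $K=d^{3/2}$.

Let $0<\varepsilon\le c/d$. Then there are an instance with $N=1$, a finite feasible set and $1\le L\le2$, and a set $H\subset\Delta$ with $\mathbb P[\theta^*\in H]\ge\delta$, such that for every $\theta^*\in H$:

1. $\varepsilon\le\gamma/L\le256\,\varepsilon$.
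2. Every run from $\theta^1$ with $\ell_{\rm sub}(\theta^T)=0$ satisfies
$$T\ge c\min\left\{\frac1{\varepsilon^2},\frac K{\delta\varepsilon}\right\}\qquad\text{and}\qquad\sum_{t<T}\alpha_t\ge\frac c{d\varepsilon}.$$

### 4.2. Matching upper bounds

**Theorem 4.2.** Fix any instance, any $\theta^1\in\Delta$ and any $\delta\in(0,1)$.

**(A)** With probability at least $1-\delta$, SRSL satisfies
$$T_{\rm plf}\le2+\frac{2(2+\beta^2)^2}{\beta^2}\cdot\frac{d^2L}{\delta\gamma}.$$

**(B)** With probability at least $1-\delta$, some constant step length, depending on the instance and on $\theta^*$, gives
$$T_{\rm plf}\le1+\min\left\{\frac{2L^2}{\gamma^2},\ \frac{208\,d^2\|\theta^1\|\,L}{\delta\gamma}\right\}.$$

Call $\theta^1$ *typical* if $\|\theta^1\|\le2/\sqrt d$ and at least $d/10$ of its coordinates are at most $1/(8d)$. Equal weights on half of the coordinates give one example.

A uniform point of $\Delta$ is typical with probability tending to one as $d\to\infty$. To see this, write it as a normalized vector of independent exponentials. By the law of large numbers, $d\|\theta^1\|^2$ tends to $2$ and the fraction of small coordinates tends to $1-e^{-1/8}>1/10$.

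**Corollary 4.3.** For $d\ge d_0$, typical $\theta^1$, $0<\delta\le0.99$ and $0<\varepsilon\le c/d$,
$$\mathcal T(\theta^1,\delta,\varepsilon)=\Theta\left(\min\left\{\frac1{\varepsilon^2},\frac{d^{3/2}}{\delta\varepsilon}\right\}\right),$$
with absolute constants. For every $d\ge4$, every $\theta^1$, $\delta\le c$ and $\varepsilon\le c/d$, the same holds with constants depending on $d$.

*Proof.* Combine Theorem 4.1 with Theorem 4.2(B), applied with $\delta/2$. ∎

### 4.3. Step sizes versus step lengths

**Corollary 4.4.** On the instance of Theorem 4.1, SRSS satisfies
$$T_{\rm sub}\ge\left(\frac c{2\beta d\varepsilon}\right)^2\qquad\text{for every }\theta^*\in H.$$

*Proof.* Use $\sum_{t<T}\beta t^{-1/2}\le2\beta\sqrt T$ in Theorem 4.1. ∎

For example, fix $\beta$ and $d\ge d_0$, take case (B) with $\delta=0.99$, and apply Theorem 4.2(A) with $\delta=0.01$. For at least 98% of the true weights, SRSS then needs $\Omega(\gamma^{-2})$ iterations while SRSL needs $\Theta(\gamma^{-1})$.

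## 5. Comparison Table

In the table, $L$ and $\beta$ are constants. Upper bounds hold on every instance and lower bounds on some instance, in the parameter ranges of §4.

| Learning rate | Initial point | True weights | Iterations | Source |
|---|---|---|---|---|
| SRSS, SRSL | any | almost all | $O(\varepsilon^{-2})$ | Kitaoka (2024) |
| SRSL | any | fraction $1-\delta$ | $O(d^2/(\delta\varepsilon))$ | Theorem 4.2(A) |
| best constant length | typical | fraction $1-\delta$ | $O(\min\{\varepsilon^{-2},d^{3/2}/(\delta\varepsilon)\})$ | Theorem 4.2(B) |
| every | typical | fraction $\delta$ | $\Omega(\min\{\varepsilon^{-2},d^{3/2}/(\delta\varepsilon)\})$ | Theorem 4.1(B) |
| every | any | fraction $\delta$ | $\Omega(\min\{\varepsilon^{-2},d/(\delta\varepsilon)\})$ | Theorem 4.1(A) |
| SRSS | typical | 99% | $\Omega((d\varepsilon)^{-2})$ | Corollary 4.4 |

## 6. Proof Overview / Intuition

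**Defeating all step sizes.** Suppose the zeros of the loss lie at the end of a narrow valley. Inside the valley, a step moves mostly sideways and slightly forward. A very long step could then make large progress. We arrange that steps taken outside the valley move backward, by more than the long step gained. The potential "forward position minus a multiple of the sideways displacement" then grows per iteration by at most a constant times the slope times the width of the valley, whatever the step size.

**Making the valley typical.** One narrow valley contains few true weights, so we need many parallel valleys. We place the feasible points along a parabola and give every second point a bonus that depends on $\theta$. The bonus is positive at a typical $\theta^*$ and negative at $\theta^1$. It supplies the forward slope. The curvature of the parabola supplies the backward push, for all valleys at once.

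**The dimension.** The sideways coordinate is the gap between the two smallest weights in a block of coordinates. This gap is of order $d^{-2}$, so valleys of total width $\eta\approx\delta/d^2$ capture probability $\delta$.

With about $1/h$ valleys, each has width $\eta h$. If the forward distance is $1/\sigma$, the slope is $\eta\sigma h$ and the journey takes $(\eta\sigma h)^{-2}$ iterations. The margin is of order $\eta\sigma h^2$. The product of time and margin is therefore $1/(\eta\sigma)\approx d^2/(\delta\sigma)$, and a typical initial point allows $\sigma\approx\sqrt d$.

**The upper bound.** A random $\theta^*$ separates $\hat a$ from each $a\in Z$ by a multiple of $\|\hat a-a\|^2$. The maximizer in (3.1) separates them by $\gamma$. A mixture of the two weights separates them by a multiple of $\sqrt\gamma\,\|\hat a-a\|$, which is what normalized steps need.

## 7. Technical Lemmas: The Hard Instance

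### 7.1. Construction

Let $d\ge4$. Partition $\{1,\dots,d\}$ into $A$, $B$ and $\{q\}$, with $|B|\ge d/2$. Let $v\in\mathbb R^d$ be positive on $A$ and zero elsewhere. Put
$$\sigma=\|v\|,\qquad G_l=\sigma^2/v_l\quad(l\in A).$$
Let $\eta>0$, let $m\ge m_0:=20000$ be even, and put $h=1/m$. Throughout this section we assume the following.

**Assumption 7.1.**

1. $1\le\sigma\le d/2$ and $v_l\ge\sigma/d$ for all $l\in A$. Some $p\in A$ has $v_p\ge\max\{1,\sigma/2\}$.
2. $G_l\theta^1_l\le1/4$ for all $l\in A$.
3. $\eta\sigma d\le1/40$.

In particular,
$$\sigma\le G_l\le\sigma d,\qquad\eta\sigma^2\le1/80,\qquad\eta\sigma\le1/160.\tag{7.1}$$

Define the vectors
$$y=\mathbf 1+\sigma e_q,\qquad b=40v-17y.$$
We write $y(\theta)=y^\top\theta$, and likewise for other vectors. On $\Delta$ we have $y(\theta)=1+\sigma\theta_q\in[1,2\sigma]$. Both $y$ and $b$ are constant on the coordinates in $B$.

A *label* is a point $\lambda\in\Delta$ supported on at most two indices of $B$ whose entries are multiples of $h$. It is *odd* if $m\lambda$ has an odd entry, and *even* otherwise. Put $o(\lambda)=1$ for odd labels and $o(\lambda)=0$ for even ones.

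The instance has $N=1$ and $f(x,s)=x$. Its feasible points are
$$a(\lambda)=-\lambda-\frac\eta2\|\lambda\|^2\,y+\eta h^2o(\lambda)\,b,\qquad\lambda\text{ a label}.\tag{7.2}$$
This is an MILP with one binary selection variable per label.

On $B$, the vector $a(\lambda)$ equals $-\lambda$ plus a constant, so distinct labels give distinct points. Since $\|y\|\le\sqrt d+\sigma\le d$ and $\|b\|\le37d$, we have $\|a(\lambda)+\lambda\|\le\eta d\le1/40$. The labels have diameter $\sqrt2$, so $1\le L\le2$.

For an odd label $\lambda^*$, any label $\lambda$, and $z=\lambda-\lambda^*$,
$$a(\lambda^*)-a(\lambda)=z+\eta\Bigl(\lambda^{*\top}z+\tfrac12\|z\|^2\Bigr)y+\eta h^2\bigl(1-o(\lambda)\bigr)b.\tag{7.3}$$

Call $\lambda^*$ *central* if it is odd and its two nonzero entries $\lambda_i^*,\lambda_j^*$ are at least $1/5$. In that case $\lambda^k=\lambda^*+kh(e_i-e_j)$ is a label for every integer $|k|\le4000$. Put
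$$u=e_i-e_j+\eta(\lambda_i^*-\lambda_j^*)\,y.$$
Then (7.3) gives
$$D_k(\theta):=\theta^\top\bigl(a(\lambda^*)-a(\lambda^k)\bigr)=kh\,u(\theta)+\eta h^2\bigl(k^2y(\theta)+\mathbb 1_{\{k\text{ odd}\}}\,b(\theta)\bigr).\tag{7.4}$$

Let $H$ be the set of $\theta^*\in\Delta$ whose optimal label is unique and central.

### 7.2. Margin and probability

**Lemma 7.2.** For $\theta^*\in H$, we have $\eta\sigma h^2/8\le\gamma\le8\eta\sigma h^2$.

*Proof.* Let $\lambda^*$ be any odd label. Put $\bar y=1+\sigma/8$ and
$$\bar\theta=\frac34e_p+\frac18e_q+\frac{1/8+\eta\bar y}{|B|}\,\mathbf 1_B-\eta\bar y\,\lambda^*.$$
The entries sum to one. They are nonnegative because $\eta\bar y\le\frac98\eta\sigma\le1/(8d)$. Thus $\bar\theta\in\Delta$ and $y(\bar\theta)=\bar y$. Moreover,
$$b(\bar\theta)=30v_p-17-17\sigma/8\ge(30-17-17/4)\,v_p>0.$$

For $\lambda\ne\lambda^*$ we have $\bar\theta^\top z=-\eta\bar y\,\lambda^{*\top}z$ and $\|z\|^2\ge2h^2$. By (7.3),
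$$\bar\theta^\top\bigl(a(\lambda^*)-a(\lambda)\bigr)\ge\tfrac12\eta\bar y\|z\|^2\ge\eta\sigma h^2/8.$$
This proves the lower bound. It also shows that every odd label gives a vertex of the convex hull.

If $\lambda^*$ is central, then $\lambda^{2}$ and $\lambda^{-2}$ are odd, so both enter the minimum in (3.1). For every $\theta\in\Delta$,
$$\tfrac12\bigl(D_2(\theta)+D_{-2}(\theta)\bigr)=4\eta h^2y(\theta)\le8\eta\sigma h^2,$$
which proves the upper bound. ∎

**Lemma 7.3.** Let $p_0=\mathbb P[v(\theta^*)\ge1/2,\ \sigma\theta_q^*\le1/10]$. Then
$$\mathbb P[\theta^*\in H]\ge p_0\bigl(1-e^{-\eta d^2/32}\bigr).$$

*Proof.* Almost surely the coordinates of $\theta^*$ are distinct and the optimal label is unique. Let $\theta_i^*<\theta_j^*$ be the two smallest coordinates in $B$, and put $\Gamma=\theta_j^*-\theta_i^*$.

*Step 1: the event defining $p_0$, together with $\Gamma<\eta/2$, implies $\theta^*\in H$.* On this event,
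$$b(\theta^*)-y(\theta^*)=40v(\theta^*)-18y(\theta^*)\ge20-19.8>0.$$
The quantities $\|\lambda\|$ and $o(\lambda)$ are invariant under permutations of $B$. Moving an entry of $\lambda$ to an unused index of smaller weight therefore increases the objective. So the optimal label is supported in $\{i,j\}$.

Write $\lambda_i=\frac12+\tau$ and $\lambda_j=\frac12-\tau$. Up to an additive constant, the objective is
$$-\eta\,y(\theta^*)(\tau-\tau_0)^2+\eta h^2o(\lambda)\,b(\theta^*),\qquad\tau_0=\frac\Gamma{2\eta\,y(\theta^*)}\in[0,1/4].$$
Even labels have value at most $0$. The odd label nearest to $\tau_0$ has $|\tau-\tau_0|\le h$, so its value is positive. Hence it is optimal. It is central because $|\tau|\le1/4+h\le0.3$.

*Step 2: the distribution of $\Gamma$.* Put $r=|B|-1\ge d/4$, and condition on the coordinates outside $B$. The vector $\theta_B^*$ is then a uniform point of $\Delta^{r}$ multiplied by a number at most one.

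For a uniform point of $\Delta^r$, the two smallest coordinates differ by at least $x$ with probability $(1-rx)_+^r$. Indeed, fix which coordinate is smallest and subtract $x$ from the other $r$. This maps the event onto a copy, scaled by $1-rx$, of the region where that coordinate is smallest.

The conditional probability of $\Gamma\ge\eta/2$ is thus at most $e^{-r^2\eta/2}\le e^{-\eta d^2/32}$. The event defining $p_0$ depends only on coordinates outside $B$, so the lemma follows. ∎

### 7.3. A potential that controls every step size

Fix $\theta^*\in H$, with optimal label $\lambda^*$ supported on $\{i,j\}$, and fix $l\in A$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Put
$$w=\lambda^*-\mathbf 1_B/|B|,\qquad\omega=80\eta\sigma^2h.$$
Then $\Pi w=w$, $\|w\|_\infty\le1$ and $2\omega\le\eta\sigma^2$.

For $\kappa\in[0.3,0.35]$, define
$$\phi_\kappa=G_le_l-\kappa y,\qquad\chi_\kappa=-\phi_\kappa^\top\Pi y,\qquad\psi_\kappa=\phi_\kappa+\eta\chi_\kappa w,$$
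$$\Psi_\kappa(\theta)=\psi_\kappa(\theta)-\omega\,|u(\theta)|.$$
The form $\phi_\kappa$ measures forward position and $|u|$ measures sideways displacement. The correction $\eta\chi_\kappa w$ will cancel the term $\lambda^{*\top}z$ in (7.3).

With $S=G_l-\kappa\sigma\in[\sigma/2,\sigma d]$, direct computation gives
$$\Pi\phi_\kappa=G_le_l-\kappa\sigma e_q-\frac Sd\mathbf 1,\qquad\chi_\kappa=\kappa\sigma^2+\frac{\sigma S}d\in\Bigl[\frac{\sigma^2}4,\,2\sigma^2\Bigr].\tag{7.5}$$
For $\theta\in\Delta$, we also have
$$\frac{\partial}{\partial\kappa}\psi_\kappa(\theta)=-y(\theta)+\eta\|\Pi y\|^2w(\theta)\le-y(\theta)+\eta\sigma^2\le-\tfrac12y(\theta).\tag{7.6}$$

**Lemma 7.4.** Let $\theta\in\Delta$, $\alpha\ge0$ and $\theta^+=\operatorname{Proj}_\Delta(\theta-\alpha g(\theta))$. Let $0.3\le\kappa_0\le\kappa\le0.35$.

- **(A)** If $\Psi_{\kappa_0}(\theta)\le0$ and $\kappa-\kappa_0\ge10^6(\eta\sigma h)^2$, then $\Psi_\kappa(\theta^+)\le0$.
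- **(B)** If $\psi_{\kappa_0}(\theta)\le0$ and $\kappa-\kappa_0\ge160\,\alpha\eta\sigma^2h^2$, then $\psi_\kappa(\theta^+)\le0$.

*Proof.* We omit the subscript $\kappa$. Let $\lambda$ be the optimal label returned at $\theta$, and put
$$z=\lambda-\lambda^*,\qquad\zeta=-\Pi g(\theta),\qquad\theta'=\theta+\alpha\zeta.$$
Steps 1 and 2 prove
$$\psi(\theta')\le\psi(\theta)+80\,\alpha\eta\sigma^2h^2,\qquad\Psi(\theta')\le\Psi(\theta)+5\cdot10^5(\eta\sigma h)^2\,y(\theta).\tag{7.7}$$
Both inequalities are trivial if $z=0$, so assume $z\ne0$ in these two steps.

*Step 1: the direction.* By (7.3),
$$\zeta=z+\eta\Bigl(\lambda^{*\top}z+\tfrac12\|z\|^2\Bigr)\Pi y+\eta h^2\bigl(1-o(\lambda)\bigr)\Pi b.$$
The vectors $z$ and $w$ are supported on $B$ and sum to zero. The vectors $\phi$, $\Pi y$ and $\Pi b$ are constant on $B$. Hence
$$\phi^\top z=w^\top\Pi y=w^\top\Pi b=0,\qquad w^\top z=\lambda^{*\top}z.$$
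The terms in $\lambda^{*\top}z$ therefore cancel, leaving
$$\psi^\top\zeta=-\tfrac12\eta\chi\|z\|^2+\eta h^2\bigl(1-o(\lambda)\bigr)\phi^\top\Pi b.$$
By (7.5), $\phi^\top\Pi v\le G_lv_l=\sigma^2$, so $\phi^\top\Pi b\le40\sigma^2+17\chi\le80\sigma^2$. Thus
$$\psi^\top\zeta\le\eta\sigma^2\bigl(80h^2-\|z\|^2/8\bigr).\tag{7.8}$$
This gives the first inequality of (7.7).

Next, $\|\Pi y\|\le\sigma$, $\|\Pi b\|\le57\sigma$ and $h\le\|z\|\le\sqrt2$. So
$$\|\zeta\|\le\|z\|+2\eta\sigma\|z\|+57\eta\sigma h^2\le2\|z\|.$$
Since $\zeta_i-\zeta_j=z_i-z_j$ and $y^\top\zeta=\sigma\zeta_q$,
$$\bigl|u^\top\zeta-(z_i-z_j)\bigr|\le\eta\sigma\|\zeta\|\le\|z\|/2.\tag{7.9}$$

*Step 2: far and near labels.* Suppose first that $\|z\|\ge2000h$. By (7.9), $|u^\top\zeta|\le2\|z\|$. Together with (7.8), this gives
$$\Psi(\theta')-\Psi(\theta)\le\alpha\bigl(\psi^\top\zeta+\omega|u^\top\zeta|\bigr)\le\alpha\eta\sigma^2\bigl(80h^2+160h\|z\|-\|z\|^2/8\bigr)\le0.$$

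Suppose instead that $\|z\|<2000h\le1/10$. Then $\lambda_i,\lambda_j>0$, so $\lambda=\lambda^k$ with $1\le|k|\le1414$. Optimality of $\lambda$ gives $D_k(\theta)\le D_{k\pm2}(\theta)$. By (7.4), these two inequalities say
$$|u(\theta)+2k\eta h\,y(\theta)|\le2\eta h\,y(\theta).$$
In particular, $|u(\theta)|\le3000\,\eta h\,y(\theta)$.

By (7.9), $|u^\top\zeta|\ge(2-1/\sqrt2)|k|h\ge h$. Using (7.8),
$$\psi(\theta')-\psi(\theta)\le\alpha\omega h\le\omega\,|u(\theta')-u(\theta)|\le\omega|u(\theta')|+\omega|u(\theta)|.$$
Consequently,
$$\Psi(\theta')-\Psi(\theta)\le2\omega|u(\theta)|\le4.8\cdot10^5(\eta\sigma h)^2\,y(\theta).$$
This completes the proof of (7.7).

By (7.6), (7.7) and $y(\theta)\ge1$, we now have $\Psi(\theta')\le0$ in case (A) and $\psi(\theta')\le0$ in case (B).

*Step 3: the projection.* The optimality conditions for projection onto $\Delta$ give
$$\theta^+=\theta-\alpha g(\theta)+\nu-\tau\mathbf 1,$$
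where $\tau\in\mathbb R$, $\nu\ge0$, and $\nu$ vanishes on the support of $\theta^+$. Since $\theta^+-\theta\perp\mathbf 1$, this reads $\theta^+=\theta'+\Pi\nu$.

If $\theta_l^+=0$, then $\Psi(\theta^+)\le\psi(\theta^+)\le-\kappa+2\eta\sigma^2<0$, and we are done.

Otherwise $\nu_l=0$. By (7.5), every other entry of $\Pi\phi$ is at most $-\sigma/(2d)$. Also $\|\Pi u\|_\infty\le1+\eta\sigma\le2$. Assumption 7.1(3) then gives
$$\psi^\top\Pi\nu+\omega|u^\top\Pi\nu|\le\Bigl(-\frac\sigma{2d}+2\eta\sigma^2+2\omega\Bigr)\|\nu\|_1\le0.$$
So passing from $\theta'$ to $\theta^+$ increases neither $\psi$ nor $\Psi$. ∎

**Proposition 7.5.** Let $\theta^*\in H$ and consider any run from $\theta^1$. Suppose that
$$T-1\le\frac{5\cdot10^{-8}}{(\eta\sigma h)^2}\qquad\text{or}\qquad\sum_{t<T}\alpha_t\le\frac1{3200\,\eta\sigma^2h^2}.$$
Then $\ell_{\rm sub}\ge0.4\,\eta h^2$ on the convex hull of $\theta^1,\dots,\theta^T$.

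*Proof.* Fix $l\in A$. By Assumption 7.1(2) and (7.1),
$$\Psi_{0.3}(\theta^1)\le\psi_{0.3}(\theta^1)\le\tfrac14-0.3+2\eta\sigma^2<0.$$
Apply Lemma 7.4 repeatedly, using part (A) under the first hypothesis and part (B) under the second. In both cases $\kappa$ increases by at most $0.05$ in total. So for each $t\le T$ there is $\kappa\in[0.3,0.35]$ with $\Psi_\kappa(\theta^t)\le0$.

Since $|u|\le2$ on $\Delta$, it follows that
$$G_l\theta_l^t\le0.35\,y(\theta^t)+2\eta\sigma^2+2\omega\le0.39\,y(\theta^t).$$
This holds for every $l\in A$. Averaging with the weights $v_l^2/\sigma^2$ gives $v(\theta^t)\le0.39\,y(\theta^t)$.

This linear inequality extends to every $\theta$ in the convex hull of the iterates. For such $\theta$, (7.4) gives
$$\ell_{\rm sub}(\theta)\ge-\tfrac12\bigl(D_1(\theta)+D_{-1}(\theta)\bigr)=\eta h^2\bigl(16y(\theta)-40v(\theta)\bigr)\ge0.4\,\eta h^2.\qquad∎$$

**Remark 7.6.** The proposition shows that averaging the iterates does not help. The proof also applies to the linear program over the convex hull of the points (7.2), provided that its solver returns vertices.

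## 8. Proof of Theorem 4.1

We first choose $A$, $v$ and an absolute constant $C_1$ so that Assumption 7.1(1) and (2) hold and $\eta_0=C_1\delta/d^2$ satisfies
$$\eta_0\sigma d\le\frac1{40},\qquad p_0\bigl(1-e^{-\eta_0d^2/32}\bigr)\ge\delta,\qquad\sigma\le\frac{5d^2}K.\tag{8.1}$$
In both cases $q$ is any index outside $A$, and $B$ consists of the remaining indices.

*Case (A).* Choose $p$ with $\theta_p^1\le1/d$. Put $A=\{p\}$ and $v=(d/4)e_p$. Then $\sigma=G_p=d/4$ and $|B|=d-2\ge d/2$, so Assumption 7.1(1) and (2) hold. Moreover,
$$p_0=(1-2/d)^{d-1}-(1-2.4/d)^{d-1}.$$
This is positive for every $d\ge4$ and has a positive limit. Hence $p_0\ge c_1$ for an absolute constant $c_1>0$.

Take $C_1=64/c_1$. For $\delta\le c_1/640$, the conditions (8.1) follow, using $1-e^{-x}\ge x/2$ on $[0,1]$.

*Case (B).* Let $d\ge80$. Let $A$ consist of $\lceil d/10\rceil$ indices with $\theta_l^1\le1/(8d)$, and pick $p\in A$. Put
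$$v_p=\frac d{\sqrt{|A|}},\qquad v_l=\frac d{|A|}\quad(l\in A\setminus\{p\}).$$
Then $\sigma^2=(2|A|-1)d^2/|A|^2$. It follows that
$$1\le v_l\le\sigma\le\sqrt{20d}\le d/2,\qquad v_p\ge\sigma/\sqrt2,\qquad G_l\le2d.$$
Also $|B|\ge d/2$. Thus Assumption 7.1(1) and (2) hold.

We have $v(\theta^*)\ge(d/|A|)\sum_{l\in A}\theta_l^*$. The right side has mean $1$ and variance at most $1/|A|$. Also $\mathbb E[\sigma\theta_q^*]=\sigma/d$. The inequalities of Chebyshev and Markov give
$$p_0\ge1-40/d-10\sqrt{20/d}.$$
Take $C_1=320$, and take $d_0$ so large that $p_0\ge0.995$ and $320\sqrt{20/d}\le1/40$ for all $d\ge d_0$. By concavity, $0.995(1-e^{-10\delta})\ge\delta$ on $[0,0.99]$. This proves (8.1).

*Choice of $\eta$ and $m$.* In both cases, put
$$\eta=\max\{\eta_0,\ 16m_0^2\varepsilon/\sigma\}.$$
Assumption 7.1(3) holds when $\varepsilon\le1/(640m_0^2d)$. Let $m$ be the largest even integer with $\eta\sigma/m^2\ge16\varepsilon$. Then $m\ge m_0$ and
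$$16\varepsilon\le\eta\sigma h^2\le32\varepsilon.$$

Lemma 7.3 and (8.1) give $\mathbb P[\theta^*\in H]\ge\delta$. Lemma 7.2 and $1\le L\le2$ give $\varepsilon\le\gamma/L\le256\varepsilon$ on $H$. Finally,
$$(\eta\sigma h)^2\le32\varepsilon\max\Bigl\{\frac{5C_1\delta}K,\ 16m_0^2\varepsilon\Bigr\},\qquad\eta\sigma^2h^2\le16\,d\varepsilon.$$
If $\ell_{\rm sub}(\theta^T)=0$, both hypotheses of Proposition 7.5 must fail. This gives the two bounds of the theorem, for a sufficiently small absolute constant $c$. ∎

**Remark 8.1.** Take $A$ and $v$ as in case (A), with $d=4$, $m=m_0$ and $\eta=\sqrt{20/T}$ for large $T$. The loss is then a $2$-Lipschitz convex function with a bounded number of linear pieces on a three-dimensional domain. By Proposition 7.5, every run has error $\Omega(T^{-1/2})$ at each of its first $T$ iterates. So step sizes alone cannot improve the classical rate of PSGD, even in dimension three.

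## 9. Proof of Theorem 4.2

### 9.1. Quadratic growth at a random weight

For $\xi\in\mathbb R^d$, define
$$\mu(\xi)=\max_{a\in Z}\ \min_{a'\in Z\setminus\{a\}}\frac{\xi^\top(a-a')}{\|a-a'\|^2}.$$
This function is positively homogeneous. It is positive exactly when $\xi$ has a unique maximizer in $Z$, and that maximizer then attains the outer maximum. Write $\mu=\mu(\theta^*)$, so that
$$\theta^{*\top}(\hat a-a)\ge\mu\|\hat a-a\|^2\qquad(a\in Z).\tag{9.1}$$

**Lemma 9.1.** For every $\tau>0$,
$$\mathbb P[\mu<\tau]\le2d^2L\tau,\qquad\mathbb E\bigl[\|\theta^*\|^2\,\mathbb 1_{\{\mu<\tau\}}\bigr]\le6dL\tau.$$

*Proof.* Translating $Z$ does not change $\mu$, so assume $Z\subset[0,L]^d$. Put $\rho=1-2dL\tau$. Both claims are trivial if $\rho\le0$, so assume $\rho>0$.

Outside finitely many hyperplanes, $\xi^\top a+\tau\|a\|^2$ has a unique maximizer $a_\xi\in Z$. Define $\Phi(\xi)=\xi+2\tau a_\xi$. For every $a\in Z$,
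$$\Phi(\xi)^\top(a_\xi-a)\ge\tau\bigl(\|a\|^2-\|a_\xi\|^2\bigr)+2\tau a_\xi^\top(a_\xi-a)=\tau\|a_\xi-a\|^2.$$
Thus $\mu(\Phi(\xi))\ge\tau$, and $a_\xi$ is the unique maximizer for $\Phi(\xi)$. In particular, $\Phi$ is injective. Being a piecewise translation, it preserves volume.

Let $\Sigma=\{\xi\ge0:\|\xi\|_1\le1\}$. Then $\Phi$ maps $\rho\Sigma$ into $\Sigma$, and $\|\Phi(\xi)\|\ge\|\xi\|$ there. On $\Sigma\setminus\{0\}$ we have $\mu(\xi/\|\xi\|_1)\ge\mu(\xi)$. For $k\in\{0,2\}$, it follows that
$$\int_\Sigma\|\xi\|^k\,\mathbb 1_{\{\mu(\xi/\|\xi\|_1)\ge\tau\}}\,d\xi\ \ge\int_{\rho\Sigma}\|\xi\|^k\,d\xi=\rho^{d+k}\int_\Sigma\|\xi\|^k\,d\xi.$$
For uniform $\xi\in\Sigma$, the point $\xi/\|\xi\|_1$ is uniform on $\Delta$ and independent of $\|\xi\|_1$. Hence
$$\mathbb E\bigl[\|\theta^*\|^k\mathbb 1_{\{\mu<\tau\}}\bigr]\le(1-\rho^{d+k})\,\mathbb E\|\theta^*\|^k\le2(d+k)\,dL\tau\;\mathbb E\|\theta^*\|^k.$$
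Since $\mathbb E\|\theta^*\|^2=2/(d+1)$, both claims follow. ∎

### 9.2. Termination of normalized steps

**Lemma 9.2.** Suppose that $\bar\theta\in\Delta$ and $r>0$ satisfy
$$\bar\theta^\top(\hat a-a)\ge r\|\hat a-a\|\qquad(a\in Z).\tag{9.2}$$
Then the constant step length $r$ gives $T_{\rm plf}\le1+\|\theta^1-\bar\theta\|^2/r^2$. SRSL gives $T_{\rm plf}\le2+(2+\beta^2)^2/(\beta r)^2$.

*Proof.* By the triangle inequality, (9.2) extends to $\operatorname{Conv}Z$. Hence $(\theta^t-\bar\theta)^\top g(\theta^t)\ge r\|g(\theta^t)\|$. Projection is nonexpansive, so for $t<T_{\rm plf}$,
$$\|\theta^{t+1}-\bar\theta\|^2\le\|\theta^t-\bar\theta\|^2-2r\beta_t+\beta_t^2.$$
Taking $\beta_t=r$ and summing proves the first claim.

For SRSL, suppose $2k<T_{\rm plf}$ and sum over $k<t\le2k$. Using $\operatorname{diam}(\Delta)^2=2$, we get $0\le2-r\beta\sqrt{2k}+\beta^2$. So $2k\le(2+\beta^2)^2/(\beta r)^2$, which proves the second claim. ∎

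*Proof of Theorem 4.2.* Let $\theta^{**}$ attain the maximum in (3.1). For $0<\rho\le1/2$, put $\bar\theta=(1-\rho)\theta^*+\rho\theta^{**}$. For $a\in Z\setminus\{\hat a\}$, (9.1) and the arithmetic–geometric mean inequality give
$$\bar\theta^\top(\hat a-a)\ge\frac\mu2\|\hat a-a\|^2+\rho\gamma\ge\sqrt{2\rho\mu\gamma}\;\|\hat a-a\|.$$
Thus (9.2) holds with $r^2=2\rho\mu\gamma$.

(A) Take $\rho=1/2$. By Lemma 9.1, $\mu\ge\delta/(2d^2L)$ with probability at least $1-\delta$. Now apply Lemma 9.2.

(B) Condition (9.2) also holds for $\theta^{**}$ with $r=\gamma/L$. This gives the bound $1+2L^2/\gamma^2$.

For the other bound, put $R=\|\theta^1\|+\|\theta^*\|\le2$ and $\rho=R/4$. Then $\|\theta^1-\bar\theta\|\le R+\sqrt2\rho\le\sqrt2R$. Lemma 9.2 gives
$$T_{\rm plf}\le1+\frac{4R}{\mu\gamma}.\tag{9.3}$$

It remains to bound $R/\mu$. Let $M>0$. The first inequality of Lemma 9.1 gives
$$\mathbb P\bigl[\|\theta^1\|>M\mu\bigr]\le2d^2\|\theta^1\|L/M.$$
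Every point of $\Delta$ has norm at least $d^{-1/2}$. So $\|\theta^*\|\in[R_k,2R_k)$ for some $k\ge0$, where $R_k=2^kd^{-1/2}$. The second inequality of Lemma 9.1 gives
$$\mathbb P\bigl[\|\theta^*\|>M\mu\bigr]\le\sum_{k\ge0}\mathbb P\Bigl[\|\theta^*\|\ge R_k,\ \mu<\frac{2R_k}M\Bigr]\le\sum_{k\ge0}\frac{12dL}{MR_k}=\frac{24d^{3/2}L}M.$$
Since $d^{3/2}\le d^2\|\theta^1\|$, the two probabilities sum to at most $\delta$ for $M=26d^2\|\theta^1\|L/\delta$. Outside these two events, $R/\mu\le2M$. Substituting into (9.3) completes the proof. ∎

## 10. Conclusion

The quadratic iteration bound of Kitaoka (2024) cannot be improved by any learning rate if it is to hold for almost every true weight. If a fraction $\delta$ of the weights may be discarded, the best bound from a typical initial point has order $\min\{\varepsilon^{-2},d^{3/2}/(\delta\varepsilon)\}$. For fixed $d$ and $\beta$, SRSL attains this order and SRSS does not.

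Three questions remain open. First, from the exact barycenter, our bounds leave the dimension factor between $d$ and $d^{3/2}$. Second, the lower bound does not cover $\varepsilon>c/d$, and its constants are far too conservative to predict behavior on small instances. Third, the hard instance has real-valued features, and the corresponding law for bounded integer features may differ.
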